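# Optimal estimation of the response directions in functional reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies reduced rank regression of a functional response on a functional predictor. When the relevant covariance eigenvalues decay like $k^{-\alpha}$, $\alpha>1$, Lin, Jiang, Lian and Zhang bounded the squared error of the estimated response directions by $O_p(n^{-\alpha/(\alpha+1)})$. For fixed rank, distinct signal eigenvalues, a predictor with four moments and errors with bounded conditional second moment, we improve this to $O_p(1/n)$ for the same estimator and prove asymptotic normality. With independent errors and a kurtosis condition, we also find the exact asymptotic prediction error. We then replace their smoothness assumption by a source condition of order $\rho\in(0,1]$, their case being $\rho=1$. Under fourth-moment and eigengap conditions, with an unknown covariance whose eigenvalues are $O(k^{-\alpha})$, the minimax risk for the directions has order $1/n$ at rank one and
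$$n^{-1}+n^{-2\alpha\rho}(\ln n)^{-4\rho}$$
at every higher rank. These rates are attained without knowledge of $\rho$.

*Keywords:* Adaptation, Functional response, Minimax rate, Reduced rank regression, U-statistics.

## 1. Introduction

The basic model for regressing one curve on another is
$$Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\qquad \mathrm E(\epsilon\mid X)=0,\tag{1}$$
where $X$ and $Y$ are centered random elements of $L^2=L^2([0,1])$, and $n$ independent copies of $(X,Y)$ are observed. In a reproducing kernel Hilbert space (RKHS), optimal prediction rates were found in [6] for scalar responses and in [14, 23] for functional ones. See [20] for general spectral methods.

Extending the multivariate model of [1, 9], Lin et al. [15] assumed
$$\beta(t,s)=\sum_{j=1}^r a_j(t)b_j(s),\tag{2}$$
with orthonormal $a_j$ and with $b_j$ in an RKHS. The $a_j$ are the directions in which the response has the most explained variance, and the interpretation of the model rests on them. Theorem 2 of [15] gives the rate $n^{-\alpha/(\alpha+1)}$ for three squared errors: that of $\hat a_j$, that of $\hat b_j$ in prediction norm, and the prediction error. By [6], the last two cannot be improved in order uniformly over a ball of the RKHS.

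We show that the first can. The directions converge at the parametric rate and satisfy a central limit theorem (Theorem 1). For independent errors, this gives the exact constants in the other two statements (Theorem 2). Our main result, Theorem 3, determines the minimax risk for the directions under source conditions of every order $\rho\in(0,1]$, assuming fourth moments, separated signal eigenvalues and an unknown covariance. The upper and lower bounds agree, including their logarithmic factors.

Several earlier works are related. The signal compression method of [19] uses the same population decomposition. Upper bounds suggesting a gain from rank reduction were given in [5]. Root-$n$ inference for scalar quadratic functionals of $\beta$, such as the explained variance, was developed in [12]. The threshold $\alpha\rho=1/2$ in Theorem 3 is the analogue of the smoothness $1/4$ in [3].

Closest to our proof of Theorem 3 is the work on explained variance in finite dimensions. Verzelen and Gassiat [24] used moment matching for lower bounds under unknown covariance. Kong and Valiant [11] refined this for fixed accuracy, and obtained upper bounds from polynomials of degree $k$, with a factor $k^{O(k)}$ in the stochastic error. We borrow both ideas; see [2, 18] for recent uses in other regression problems. Estimating a Neumann series by U-statistics comes from the theory of higher order influence functions [16, 22]; see also [7, 17]. To identify the logarithmic factor we need a variance bound that is only exponential in the degree. Lemma 1 supplies it, and is used in both the upper and the lower bound.

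Section 2 presents the estimators and the theorems, and Section 3 concludes. All proofs are in the Appendix.

## 2. Estimation and convergence rates

### 2.1. The directions in the population

Let $K$ be a bounded, positive, injective operator on $L^2$, such as the integral operator of a reproducing kernel or the identity. Let $\mathcal H_K$ be the range of $K^{1/2}$. We write $\|\cdot\|$ for the norm of a function or the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $(x\otimes y)h=\langle y,h\rangle x$. Put
$$Z=K^{1/2}X,\qquad T=\mathrm E(Z\otimes Z)=\sum_k\gamma_ke_k\otimes e_k,\qquad T_{YX}=\mathrm E(Y\otimes Z)=T_{XY}^*,$$
where the sum is over the positive eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. The effective dimension is $N(\lambda)=\sum_k\gamma_k/(\gamma_k+\lambda)$.

With the scores $\xi_k=\langle Z,e_k\rangle/\sqrt{\gamma_k}$ and $\theta_k=\mathrm E(\xi_kY)$, the linear model reads
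$$g:=\mathrm E(Y\mid X)=\sum_k\xi_k\theta_k.\tag{3}$$
Define
$$M=\mathrm E(g\otimes g)=\sum_k\theta_k\otimes\theta_k,\qquad M_\lambda=T_{YX}(T+\lambda I)^{-1}T_{XY}=\sum_k\frac{\gamma_k}{\gamma_k+\lambda}\,\theta_k\otimes\theta_k.\tag{4}$$
As in [15], $a_1,\dots,a_r$ are identified as the eigenfunctions of $M$, with eigenvalues $\nu_1>\dots>\nu_r>\nu_{r+1}=0$. Since signs are arbitrary, we use the distance $d(a,a')=\min(\|a-a'\|,\|a+a'\|)$. Let $\Omega_j$ equal $(\nu_jI-M)^{-1}$ on the orthogonal complement of $a_j$, with $\Omega_ja_j=0$.

### 2.2. The penalized estimator and its asymptotic properties

Let $\hat T$ and $\hat T_{YX}$ be the sample versions of $T$ and $T_{YX}$. The estimator $\hat a_j$ of [15] is the $j$th eigenfunction of
$$\hat M=\hat T_{YX}(\hat T+\lambda I)^{-1}\hat T_{XY},$$
and we choose its sign so that $\langle\hat a_j,a_j\rangle\ge0$. Further, $\hat b_j=K^{1/2}(\hat T+\lambda I)^{-1}\hat T_{XY}\hat a_j$ and $\hat\beta(t,s)=\sum_j\hat a_j(t)\hat b_j(s)$. We use the following assumptions.

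(A1) $\mathrm E\|Z\|^4<\infty$.

(A2) Model (2) holds with fixed $r$ and $b_j\in\mathcal H_K$. The operator $M$ has $r$ distinct positive eigenvalues, with eigenfunctions $a_j$.

(A3) $\mathrm E(\|\epsilon\|^2\mid X)\le\sigma^2$ almost surely.

(B1) $\gamma_k\le\Lambda k^{-\alpha}$ for all $k$, where $\alpha>1$ and $\Lambda\ge1$.

(B2) $\mathrm E\langle f,Z\rangle^4\le\Lambda\langle f,Tf\rangle^2$ for all $f\in L^2$.

Apart from (A3), these follow from the conditions with the same labels in [15]. The error condition printed there only asks that each projection of $\epsilon$ have finite variance. Our (A3) is stronger; it holds if $\epsilon$ is independent of $X$ and $\mathrm E\|\epsilon\|^2<\infty$.

**Theorem 1.** *Assume (A1)–(A3), and let $\delta_n=\lambda+N(\lambda)/n$ for a deterministic sequence $\lambda>0$. Then*
$$\|\hat a_j-a_j\|^2=O_p(n^{-1}+\delta_n^2).$$
*If $\delta_n=o(n^{-1/2})$, then $\sqrt n(\hat a_j-a_j)$ converges in distribution in $L^2$ to a centered Gaussian element with the same covariance as*
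$$\Omega_j\{\langle g,a_j\rangle Y+\langle\epsilon,a_j\rangle g\}.$$
*In particular:*

*(i) if $\lambda\asymp n^{-1/2}$, then $\|\hat a_j-a_j\|^2=O_p(1/n)$;*

*(ii) under (B1), this rate and the limit law hold whenever $n^{-\alpha/2}\ll\lambda\ll n^{-1/2}$, which includes $\lambda\asymp n^{-\alpha/(\alpha+1)}$.*

Part (i) needs neither (B1) nor (B2). Taking $K=I$, it needs no smoothness either: $b_j\in L^2$ suffices if $\mathrm E\|X\|^4<\infty$.

Next let $X^*$ be an independent copy of $X$, with expectation $\mathrm E^*$, and put
$$\mathcal R(\beta')=\mathrm E^*\Big\|\int_0^1(\beta'-\beta)(\cdot,s)X^*(s)\,ds\Big\|^2,\qquad V_n=\frac1n\sum_k\frac{\gamma_k^2}{(\gamma_k+\lambda)^2}.$$
Let $\hat\beta_{\rm full}$ be the estimator of [14], which uses the same penalty without a rank constraint. It predicts by $\hat T_{YX}(\hat T+\lambda I)^{-1}Z$.

**Theorem 2.** *Assume (A1)–(A3), (B2), $\gamma_k\asymp k^{-\alpha}$ with $\alpha>1$, and $\lambda\asymp n^{-\alpha/(\alpha+1)}$. Let $\epsilon$ be independent of $X$, with covariance $\Sigma_\epsilon$. Then $V_n\asymp n^{-\alpha/(\alpha+1)}$ and, in probability,*
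$$\frac{\mathrm E^*\langle\hat b_j-b_j,X^*\rangle^2}{V_n}\to\langle a_j,\Sigma_\epsilon a_j\rangle,\qquad
\frac{\mathcal R(\hat\beta)}{V_n}\to\sum_{j=1}^r\langle a_j,\Sigma_\epsilon a_j\rangle,\qquad
\frac{\mathcal R(\hat\beta_{\rm full})}{V_n}\to\operatorname{tr}\Sigma_\epsilon .$$

Thus, for a fixed model and a common $\lambda$, rank reduction removes exactly the part of the risk due to noise outside the span of the $a_j$. A gain was seen in the simulations of [15], where it was noted that the theory did not reflect it.

### 2.3. The minimax rate and adaptation

For $\rho\in(0,1]$, let $\mathcal P=\mathcal P(\alpha,\rho,r,\Lambda)$ be the set of laws of centered $(X,Y)$ that satisfy (B1), (B2) and the following two conditions.

(C1) Representation (3) holds, and $\sum_k\gamma_k^{-\rho}\|\theta_k\|^2\le\Lambda$.

(C2) $\mathrm E\|Y\|^4\le\Lambda$, the rank of $M$ is $r$, and $\nu_j-\nu_{j+1}\ge1/\Lambda$ for $j\le r$.

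The errors may be heteroscedastic. For $\rho=1$ and injective $T$, (C1) says that $\sum_j\|b_j\|_{\mathcal H_K}^2\le\Lambda$. For $\rho<1$ it need not bound $\|b_j\|$, and it allows factors $\langle g,a_j\rangle$ that are only mean-square limits of functionals $\langle b,X\rangle$. For example, if $K=I$ and $X$ is Brownian motion, a factor $\int h\,dX$ with $h$ of Sobolev smoothness $s<1/2$ has $\alpha=2$ and $\rho=s$.

**Theorem 3.** *Fix $\alpha>1$, $\rho\in(0,1]$ and $1\le j\le r$, and let $\Lambda$ exceed a constant depending only on $\alpha$ and $r$. As $n\to\infty$,*
$$\inf_{\tilde a_j}\ \sup_{\mathcal P}\ \mathrm E\,d^2(\tilde a_j,a_j)\asymp
\begin{cases}n^{-1},&r=1,\\[2pt] n^{-1}+n^{-2\alpha\rho}(\ln n)^{-4\rho},&r\ge2,\end{cases}$$
*where the infimum is over all estimators. The upper bound is attained by an estimator that does not depend on $\rho$. The lower bound holds already for Gaussian laws.*

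For $r\ge2$, root-$n$ estimation over $\mathcal P$ is therefore possible if and only if $\alpha\rho\ge1/2$. Rank one is different because $M_\lambda$ is then a multiple of $M$. At higher ranks, regularization can rotate the directions within their span.

The estimator for $r\ge2$ has three stages. We first estimate $M_\mu$ at the root-$n$ rate for $\mu$ of order $n^{-\alpha}$, where the effective dimension may be proportional to $n$. We then combine $L$ such estimates, so that the bias bound is that of the much smaller penalty $\mu/L^2$. Finally, we select $L$ from the data. When $\alpha\rho<1/2$, the best $L$ has order $\ln n$.

## 3. Conclusion

Under the conditions above, the response directions are easier to estimate than the regression function. In the RKHS setting, the estimator of [15] is already rate optimal for them. For rougher coefficients and rank at least two, the minimax rate changes at $\alpha\rho=1/2$.

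The estimator in Theorem 3 is a theoretical construction. It uses $\alpha$ and $\Lambda$, and we make no claim about its computational cost. The nonparametric part of the lower bound relies on the covariance of the predictor being unknown.

## Appendix. Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$. In the proof of Theorem 3 they are uniform over $\mathcal P$. Condition (B1) gives $N(\lambda)\le C\lambda^{-1/\alpha}$. By Minkowski's inequality, (B2) gives
$$\mathrm E\|BZ\|^4\le\Lambda\{\operatorname{tr}(BTB^*)\}^2\quad\text{for every bounded operator }B.\tag{5}$$

We also need a standard perturbation bound. Let $M'=M+D$ be compact and self-adjoint, and suppose $\|D\|<\|\Omega_j\|^{-1}/2$. Let $(\nu',a')$ be its $j$th eigenpair, with $\langle a',a_j\rangle\ge0$. Weyl's inequality gives $|\nu'-\nu_j|\le\|D\|$, and the eigenvalue equation gives
$$a'-\langle a',a_j\rangle a_j=\Omega_j\{D-(\nu'-\nu_j)I\}a'.$$
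Since $\Omega_ja_j=0$ and $1-\langle a',a_j\rangle=\|a'-a_j\|^2/2$, it follows that
$$\|a'-a_j\|\le2\sqrt2\,\|\Omega_j\|\,\|D\|,\qquad a'-a_j=\Omega_jDa_j+O(\|D\|^2).\tag{6}$$
For larger $\|D\|$, the first bound holds trivially for any unit $a'$ with $\langle a',a_j\rangle\ge0$. An eigenfunction may therefore be chosen arbitrarily when it is not well defined.

### A.1. Proofs of Theorems 1 and 2

Write $b_j=K^{1/2}f_j$ and $F=\sum_ja_j\otimes f_j$, so that $g=FZ$. Let $G=(\hat T+\lambda I)^{-1}$ and $\hat T_\epsilon=n^{-1}\sum_i\epsilon_i\otimes Z_i$. Then $\hat T_{YX}=F\hat T+\hat T_\epsilon$.

**Proof of Theorem 1.** Using $\hat TG=I-\lambda G$, we obtain the identity
$$\hat M-M=\frac1n\sum_{i=1}^n\Xi_i-\lambda FF^*+(\hat T_\epsilon-\lambda F)G(\hat T_\epsilon-\lambda F)^*,\tag{7}$$
where $\Xi_i=g_i\otimes g_i+g_i\otimes\epsilon_i+\epsilon_i\otimes g_i-M$. The $\Xi_i$ are i.i.d. and centered, and $\mathrm E\|\Xi_i\|_2^2<\infty$ by (A1) and (A3).

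The last two terms of (7) together have norm at most $3\lambda\|F\|_2^2+2\|\hat T_\epsilon G^{1/2}\|_2^2$. Conditioning on the predictors gives
$$\mathrm E\|\hat T_\epsilon G^{1/2}\|_2^2\le\frac{\sigma^2}{n}\,\mathrm E\operatorname{tr}(\hat TG)\le\frac{\sigma^2N(\lambda)}n,$$
where the last step is Jensen's inequality for the concave map $A\mapsto\operatorname{tr}\{A(A+\lambda I)^{-1}\}$.

Hence $\hat M-M=n^{-1}\sum_i\Xi_i+O_p(\delta_n)$. The rate and the limit law now follow from (6) and the central limit theorem in Hilbert space. Part (i) follows from $N(\lambda)\le\operatorname{tr}(T)/\lambda$, and part (ii) from $N(\lambda)\le C\lambda^{-1/\alpha}$. ∎

**Proof of Theorem 2.** Comparison with integrals gives $V_n\asymp N(\lambda)/n\asymp\lambda$, so $nV_n\to\infty$. Put $\hat F=\hat T_{YX}G$, $T_\lambda=T+\lambda I$ and $\Delta=T_\lambda^{-1/2}(\hat T-T)T_\lambda^{-1/2}$. Then
$$\mathcal D:=(\hat F-F)T^{1/2}=(\hat T_\epsilon-\lambda F)T_\lambda^{-1/2}(I+\Delta)^{-1}T_\lambda^{-1/2}T^{1/2}.$$
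By (5), $\mathrm E\|\Delta\|_2^2\le\Lambda N(\lambda)^2/n\to0$. Also,
$$\mathrm E\|(\hat T_\epsilon-\lambda F)T_\lambda^{-1/2}\|_2^2\le\sigma^2N(\lambda)/n+\lambda\|F\|_2^2=O(V_n),$$
and dominated convergence gives
$$\|\lambda FT_\lambda^{-1}T^{1/2}\|_2^2=\lambda\sum_k\frac{\lambda\gamma_k}{(\gamma_k+\lambda)^2}\|Fe_k\|^2=o(\lambda).$$
Therefore, in Hilbert–Schmidt norm,
$$\mathcal D=\frac1n\sum_i\epsilon_i\otimes W_i+o_p(V_n^{1/2}),\qquad W_i=T^{1/2}T_\lambda^{-1}Z_i .$$
The covariance of $W_i$ has norm at most one and trace $nV_n$.

Fix an orthogonal projection $\Pi'$ and expand $V_n^{-1}\|n^{-1}\sum_i\Pi'\epsilon_i\otimes W_i\|_2^2$. Its off-diagonal part has mean zero and variance at most $2\sigma^4/(nV_n)\to0$. Its diagonal part is the average of $\|\Pi'\epsilon_i\|^2\|W_i\|^2/(nV_n)$. These variables are uniformly integrable, by independence and (5), so the weak law of large numbers applies. Thus
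$$\|\Pi'\mathcal D\|_2^2/V_n\to\operatorname{tr}(\Pi'\Sigma_\epsilon)\quad\text{in probability}.\tag{8}$$

Let $\Pi=\sum_ja_j\otimes a_j$ and $\hat\Pi=\sum_j\hat a_j\otimes\hat a_j$. The three errors in the theorem are
$$\|\mathcal D^*a_j+(\hat FT^{1/2})^*(\hat a_j-a_j)\|^2,\qquad\|\Pi\mathcal D+(\hat\Pi-\Pi)\hat FT^{1/2}\|_2^2,\qquad\|\mathcal D\|_2^2.$$
Since $\|\hat FT^{1/2}\|_2=O_p(1)$, Theorem 1 shows that the second summands are $O_p(n^{-1/2})=o_p(V_n^{1/2})$. Now apply (8) with $\Pi'=a_j\otimes a_j$, $\Pi$ and $I$. ∎

### A.2. A variance bound for products of random operators

**Lemma 1.** *Let $W_1,\dots,W_m$ be i.i.d. in a separable Hilbert space. Suppose that $S=\mathrm E(W_1\otimes W_1)$ has finite trace, $\|S\|\le1$, and $\mathrm E\langle u,W_1\rangle^4\le\kappa\langle u,Su\rangle^2$ for all $u$. Put $\Delta_i=W_i\otimes W_i-S$. For a bounded operator $Q$, let $U_k$ be the average of*
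$$(Q-\Delta_{i_1})\cdots(Q-\Delta_{i_k})$$
*over all ordered $k$-tuples of distinct indices. Then $\mathrm EU_k=Q^k$. There is an absolute constant $C_0\ge1$ such that, for $1\le k\le m/2$ and unit vectors $u,v$,*
$$\{\operatorname{var}\langle u,U_kv\rangle\}^{1/2}\le k\sqrt{\frac{2\kappa}m}\left\{\|Q\|+C_0\sqrt{\frac{\kappa(\operatorname{tr}S+k)}m}\right\}^{k-1}.$$

**Proof.** Define symmetric $l$-linear forms $h_l$ by $\langle u,(Q-D)^kv\rangle=\sum_{l=0}^kh_l(D,\dots,D)$. Expanding the products gives
$$\langle u,U_kv\rangle=\langle u,Q^kv\rangle+\sum_{l=1}^kH_l,\qquad H_l=\binom ml^{-1}\sum_{i_1<\dots<i_l}h_l(\Delta_{i_1},\dots,\Delta_{i_l}).$$
The summands of $H_l$ are centered and uncorrelated. Hence
$$\mathrm EH_l^2\le(2/m)^l\,l!\,\mathrm Eh_l(\Delta_1,\dots,\Delta_l)^2.$$

By multilinearity, the last expectation depends only on the covariance of $\Delta_1$ as an element of the space of self-adjoint Hilbert–Schmidt operators. Let $\Gamma,\Gamma_1,\Gamma_2,\dots$ be independent centered Gaussian elements with this covariance. Every bounded symmetric $q$-linear form $h$ satisfies
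$$q!\,\mathrm Eh(\Gamma_1,\dots,\Gamma_q)^2\le\mathrm Eh(\Gamma,\dots,\Gamma)^2.$$
Indeed, after expanding $\Gamma$ in independent standard normal variables, the left side is the second moment of the degree-$q$ Hermite component of $h(\Gamma,\dots,\Gamma)$. Applying this with $q=l-1$, conditionally on the first argument of $h_l$, gives
$$\mathrm EH_l^2\le(2/m)^l\,l\,\mathrm Eh_l(\Gamma_1,\Gamma,\dots,\Gamma)^2.$$

Now $l\,h_l(\Gamma_1,\Gamma,\dots,\Gamma)$ is a sum of $l\binom kl$ terms $\pm\langle x,\Gamma_1y\rangle$. In each term, $x,y$ are independent of $\Gamma_1$, and $\|x\|\|y\|\le\|Q\|^{k-l}\|\Gamma\|^{l-1}$. For fixed $x,y$, the Cauchy–Schwarz inequality gives
$$\mathrm E\langle x,\Gamma y\rangle^2\le\mathrm E\langle x,W_1\rangle^2\langle y,W_1\rangle^2\le\kappa\langle x,Sx\rangle\langle y,Sy\rangle.\tag{9}$$
Put $\tau=(\mathrm E\|\Gamma\|^{2k})^{1/(2k)}$. Since $\sqrt l\binom kl\le k\binom{k-1}{l-1}$,
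$$\sum_{l=1}^k(\mathrm EH_l^2)^{1/2}\le\sum_{l=1}^k\Big(\frac2m\Big)^{l/2}\sqrt{l\kappa}\binom kl\|Q\|^{k-l}\tau^{l-1}\le k\sqrt{\frac{2\kappa}m}\Big(\|Q\|+\tau\sqrt{\frac2m}\Big)^{k-1}.$$

It remains to bound $\tau$. For $x,y$ in the unit ball, (9) shows that
$$\langle x,\Gamma x\rangle-\langle y,\Gamma y\rangle=\langle x-y,\Gamma(x+y)\rangle$$
has variance at most $4\kappa\langle x-y,S(x-y)\rangle$. By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected supremum. Comparing $\pm\langle x,\Gamma x\rangle$ with $2\sqrt\kappa\langle x,z\rangle$, where $z\sim\mathcal N(0,S)$, gives $\mathrm E\|\Gamma\|\le4\sqrt{\kappa\operatorname{tr}S}$.

Each $\langle x,\Gamma x\rangle$ has variance at most $\kappa$. Gaussian concentration therefore gives $\Pr(\|\Gamma\|>\mathrm E\|\Gamma\|+t)\le e^{-t^2/(2\kappa)}$; see [4] for both inequalities. Hence $\tau\le4\sqrt{\kappa\operatorname{tr}S}+C\sqrt{\kappa k}$ with an absolute constant $C$. ∎

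### A.3. The upper bound in Theorem 3

**Lemma 2.** *Assume (B2) and $\mathrm E\|Y\|^4\le\Lambda$. For each $\mu>0$ there is a self-adjoint estimator $\tilde M_\mu$, using only the data, $\mu$ and $\Lambda$, such that*
$$\mathrm E\|\tilde M_\mu-M_\mu\|_2^2\le C/n\qquad\text{whenever }N(\mu)\le c_0n.$$
*The constants $c_0>0$ and $C$ depend only on $\Lambda$.*

**Proof.** Since $\|M_\mu\|_2\le\mathrm E\|Y\|^2\le\Lambda$, we may assume that $n$ is large. Take four disjoint subsamples of size $m=\lfloor n/4\rfloor$.

*Step 1: a preconditioner.* We use truncation in the spirit of [10]. Put $t=1/\Lambda$, $T_\mu=T+\mu I$ and $|f|^2=\langle f,T_\mu f\rangle$. From the first subsample define
$$\varphi(f)=\frac1m\sum_i\min(1,\langle f,Z_i\rangle^2)+\mu\|f\|^2.$$
We have $x-x^2/4\le\min(1,x)\le x$. Hence $\mathrm E\varphi(f)\le|f|^2$ for all $f$, and (B2) gives $\mathrm E\varphi(f)\ge3t/4$ when $|f|^2=t$.

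The map $x\mapsto\min(1,x^2)$ is 2-Lipschitz and vanishes at zero. With independent random signs $\varepsilon_i$, symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] yield
$$\mathrm E\sup_{|f|^2\le t}|\varphi(f)-\mathrm E\varphi(f)|\le8\,\mathrm E\sup_{|f|^2\le t}\Big|\frac1m\sum_i\varepsilon_i\langle f,Z_i\rangle\Big|\le8\sqrt{tN(\mu)/m}.$$
This is at most $t/16$ if $c_0$ is small. Let $\mathcal E$ be the event that the supremum on the left is at most $t/8$. One observation changes that supremum by at most $1/m$, so the bounded differences inequality [4] gives $\Pr(\mathcal E^c)\le e^{-mt^2/128}$. Since $\varphi$ increases along rays, on $\mathcal E$ we have
$$|f|^2<3t/8\ \Rightarrow\ \varphi(f)<t/2,\qquad|f|^2\ge t\ \Rightarrow\ \varphi(f)>t/2.\tag{10}$$

Fix a sequence that is dense, in operator norm, in the positive compact operators, and add $\mu I$ to each term. Let $A$ be the first resulting operator such that
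$$\varphi\le t/2\ \text{ on }\{f:\langle f,Af\rangle=t/4\},\qquad\varphi\ge t/2\ \text{ on }\{f:\langle f,Af\rangle=2t\}.$$
If there is none, take $A=I$. This choice is measurable, because the conditions can be checked on countable dense sets.

On $\mathcal E$, (10) shows that every candidate with $\frac34T_\mu\preceq A\preceq2T_\mu$ qualifies, and such candidates exist. It also shows that every qualifying candidate satisfies $\frac3{16}A\preceq T_\mu\preceq4A$. Thus $P=(4A)^{-1}$ satisfies
$$I/22\preceq H:=P^{1/2}T_\mu P^{1/2}\preceq I\quad\text{on }\mathcal E.$$

*Step 2: estimating the inverse.* Condition on the first subsample, and suppose that $\mathcal E$ holds. The variable $W=P^{1/2}Z$ has covariance $S\preceq I$, with $\operatorname{tr}S\le N(\mu)$. For $Q=I-H$ we have $\|Q\|\le21/22$, and
$$Q-\Delta_i=I-\mu P-W_i\otimes W_i$$
is observable.

From the second subsample form $U=I+\sum_{k=1}^{k_n}U_k$, where $k_n=\lceil22\ln n\rceil$. Its mean $\bar U=\sum_{k=0}^{k_n}Q^k$ satisfies $\|\bar U\|\le22$ and $\|\bar U-H^{-1}\|\le22/n$. For small $c_0$ and large $n$, the expression in braces on the right side of Lemma 1 is at most $43/44$ for all $k\le k_n$. Summing over $k$ gives
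$$\mathrm E\langle u,(U-\bar U)v\rangle^2\le C\|u\|^2\|v\|^2/n.\tag{11}$$

*Step 3: the estimator.* Let $J=\mathrm E(W\otimes Y)$. Then $M_\mu=J^*H^{-1}J$, and $\|J\|_2^2\le\mathrm E\|Y\|^2$ because $S\preceq I$. Let $J_1,J_2$ be the sample versions of $J$ from the last two subsamples. By (5) and the Cauchy–Schwarz inequality, for any fixed bounded $B$,
$$\mathrm E\|B(J_i-J)\|_2^2\le\Lambda\operatorname{tr}(BSB^*)/m.\tag{12}$$
Taking $B=I$ gives $\mathrm E\|J_i\|_2^2\le C$. For Hilbert–Schmidt $B$, the right side is at most $\Lambda\|B\|_2^2/m$. Now
$$J_1^*UJ_2-M_\mu=J_1^*(U-\bar U)J_2+J_1^*\bar U(J_2-J)+(J_1-J)^*\bar UJ+J^*(\bar U-H^{-1})J.$$
Each term has expected squared Hilbert–Schmidt norm at most $C/n$. For the first, condition on $J_1,J_2$ and sum (11) over the entries in an orthonormal basis. For the second and third, use (12). The fourth is deterministic and of order $1/n$.

Let $\tilde M_\mu$ be the projection of $J_1^*UJ_2$ onto the convex set of self-adjoint operators with $\|\cdot\|_2\le\Lambda$. Projection does not increase the error, and $\mathcal E^c$ contributes at most $4\Lambda^2e^{-mt^2/128}$ to the risk. ∎

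The next lemma uses the Fejér kernel to extrapolate in the penalty.

**Lemma 3.** *Let $\lambda>0$, $L\ge1$ and $\lambda_l=(1+l/L)\lambda$ for $l=1,\dots,L$. There are weights with $\sum_lw_l=1$ and $\sum_l|w_l|\le44^L$ such that*
$$0\le q(x):=\sum_{l=1}^L\frac{w_l\lambda_l}{x+\lambda_l}\le\min\Big(1,\frac{2\lambda}{L^2x}\Big),\qquad x>0.$$

**Proof.** Define
$$\pi(s)=\Big\{\frac1L\sum_{k\ge0}\binom L{2k+1}(-s)^k\Big\}^2,\qquad q(x)=\pi\Big(\frac x{2\lambda}\Big)\prod_{l=1}^L\frac{\lambda_l}{x+\lambda_l}.$$
Write $s=x/(2\lambda)=\tan^2\vartheta$. De Moivre's formula gives $\pi(s)=(1+s)^L\sin^2(L\vartheta)/(L^2s)$, and the product is at most $(1+s)^{-L}$. Hence $0\le q(x)\le\sin^2(L\vartheta)/(L^2\tan^2\vartheta)$, which gives the stated bound.

Since $\pi$ has degree at most $L-1$, partial fractions give the required form of $q$, with
$$w_l=\pi\Big(-\frac{\lambda_l}{2\lambda}\Big)\prod_{k\ne l}\frac{\lambda_k}{\lambda_k-\lambda_l},\qquad\sum_lw_l=q(0)=1.$$
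Finally, $|\pi|\le4^{L-1}$ on $[-1,0]$, so
$$\sum_l|w_l|\le4^{L-1}\sum_l\frac{(2L)^{L-1}}{(l-1)!(L-l)!}=\frac{(16L)^{L-1}}{(L-1)!}\le(16e)^L\le44^L.\qquad∎$$

**Proof of the upper bound for $r=1$.** The operator $M_1$ is a multiple of $a_1\otimes a_1$. Put $\mu_0=(2\Lambda^2)^{-1/\rho}$. By (4) and (C1),
$$\operatorname{tr}M_1\ge\mu_0\operatorname{tr}M_{\mu_0}\ge\mu_0(\nu_1-\Lambda\mu_0^\rho)\ge\mu_0/(2\Lambda).$$
By Lemma 2 and (6), applied to $M_1$, the leading eigenfunction of $\tilde M_1$ has risk $O(1/n)$. ∎

**Proof of the upper bound for $r\ge2$.** Take $\lambda=C_1n^{-\alpha}$, with $C_1=C_1(\alpha,\Lambda)$ so large that $N(\lambda)\le c_0\lfloor n/3\rfloor$. For $1\le L\le n$, let $M^{(L)}=\sum_lw_lM_{\lambda_l}$. By (4), (C1) and Lemma 3,
$$\|M^{(L)}-M\|_2\le\sum_kq(\gamma_k)\|\theta_k\|^2\le\Lambda(2\lambda/L^2)^\rho=:B_L.$$

Compute $\sum_lw_l\tilde M_{\lambda_l}$ on each of three disjoint thirds of the sample. By Lemmas 2 and 3, each copy estimates $M^{(L)}$ with root mean squared error at most $C44^L/\sqrt n$.

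Following the median device of [21], let $\tilde M^{(L)}$ be a member of the closest pair of copies, and put $D_L=\|\tilde M^{(L)}-M^{(L)}\|_2$. If two copies are within $t/3$ of $M^{(L)}$, then $D_L\le t$. Independence and Chebyshev's inequality therefore give
$$\Pr(D_L>t)\le C\,44^{4L}/(n^2t^4).$$
With $t_L=4000^L/\sqrt n$ and $D=\max_L(D_L-t_L)_+$, integration gives
$$\mathrm ED^2\le C\sum_{L\ge1}\frac{44^{4L}}{n^2t_L^2}\le\frac Cn.$$

We select $L$ by a rule of the type in [8]. Let $\hat L$ minimize
$$\mathrm{cr}(L)=2t_L+\max_{L\le L'\le n}\big(\|\tilde M^{(L')}-\tilde M^{(L)}\|_2-2t_{L'}\big)_+ .$$
Since $t_L$ increases and $B_L$ decreases, $\mathrm{cr}(L)\le2(t_L+B_L+D)$. By the definition of the criterion,
$$\|\tilde M^{(\hat L)}-\tilde M^{(L)}\|_2\le\mathrm{cr}(\hat L)+\mathrm{cr}(L)\le2\,\mathrm{cr}(L).$$
Consequently,
$$\|\tilde M^{(\hat L)}-M\|_2\le5\min_L(t_L+B_L)+5D.$$

If $\alpha\rho\ge1/2$, the choice $L=1$ bounds the minimum by $Cn^{-1/2}$. Otherwise choose
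$$L=\lceil(1/2-\alpha\rho)\ln n/(2\ln4000)\rceil.$$
Then $B_L\asymp n^{-\alpha\rho}(\ln n)^{-2\rho}$ and $t_L\le4000\,n^{-1/4-\alpha\rho/2}=o(B_L)$. By (6) and (C2), the $j$th eigenfunction of $\tilde M^{(\hat L)}$ attains the stated rate. Its construction does not use $\rho$. ∎

### A.4. The lower bound in Theorem 3

We use Le Cam's method in the following form. Suppose that $a_j$ is constant on each of two subfamilies of $\mathcal P$, with values at $d$-distance $\varrho$. If some mixtures of their sample laws are within total variation distance $1/2$, then the minimax risk is at least $\varrho^2/16$.

Fix orthonormal $u_1,\dots,u_{r+1}\in L^2$. Fix also an orthonormal sequence in the range of $K^{1/2}$. We specify $Z$ by finitely many coordinates in this sequence, and set $X=K^{-1/2}Z$. The first $r$ coordinates are always independent standard normal variables $\zeta_1,\dots,\zeta_r$. Put
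$$g_0=\sum_{k=1}^r\sqrt{r+1-k}\,\zeta_ku_k.$$

**The term $1/n$.** Let $Y=g_0+\epsilon$, where $\epsilon$ is independent of $X$ and standard Gaussian on the span of $u_1,\dots,u_{r+1}$. For the alternative, replace $u_j$ in $g_0$ by $u_j\cos\vartheta+u_{r+1}\sin\vartheta$, with $\vartheta=(rn)^{-1/2}$.

Both laws lie in $\mathcal P$ for large $\Lambda$. The Kullback–Leibler divergence of the sample laws is at most $nr\vartheta^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $\varrho\ge\vartheta/2$, the risk is at least $c/n$.

**The second term.** Let $r\ge2$ and let $n$ be large. Set
$$L=\lceil2\log_2n\rceil,\quad m=\lceil24C_0^2n\rceil,\quad p=m+2(L+1),\quad\lambda=p^{-\alpha},\quad\delta=(\lambda/L^2)^\rho.$$
Then $\delta^2\asymp n^{-2\alpha\rho}(\ln n)^{-4\rho}$.

*Step 1: moment matching.* Transplant the Chebyshev polynomial of degree $L$ to $[L^{-2},1]$, and let $x_0,\dots,x_L$ be the points at which it alternates between $\pm1$. Let $\omega_l$ be the value at zero of the Lagrange basis polynomial of $x_l$. Interpolation is exact up to degree $L$, so
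$$\sum_l\omega_l=1,\qquad\sum_l\omega_lx_l(x_l-1)^k=0\quad(0\le k<L).\tag{13}$$
The signs of the $\omega_l$ alternate. Hence $\sum_l|\omega_l|$ is the absolute value at zero of the transplanted polynomial:
$$\sum_l|\omega_l|=\cosh\Big(L\ln\frac{L+1}{L-1}\Big)\le\cosh(2\ln3)<5.$$

*Step 2: the two families.* Let $D$ be the $p\times p$ diagonal matrix with $m$ entries equal to one, followed by two copies of each $x_l$. For $t\in[0,1]$, let $v(t)\in\mathbb R^p$ vanish except at the second copy of each $x_l$. There its entry $v_l(t)\ge0$ is given by
$$v_l(t)^2=\delta x_l\{(1-t)\omega_l^-+t\omega_l^+\},$$
where $\omega_l^\pm$ are the positive and negative parts of $\omega_l$. The numbers $s_t=v(t)^\top D^{-1}v(t)$ satisfy $0\le s_t\le5\delta$ and $s_1-s_0=\delta$.

Take $\eta\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,I_p)$, independent of each other and of the $\zeta_k$. For $t\in\{0,1\}$ and an orthogonal matrix $O$, let the next $p$ coordinates of $Z$, and the response, be
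$$V=\sqrt\lambda\,O\{\eta\,v(t)+D^{1/2}z\},\qquad Y=g_0+\eta u,\qquad u=r^{-1/2}\sum_{k=1}^ru_k.$$
This is a Gaussian linear model, and $\operatorname{var}\{\mathrm E(\eta\mid V)\}=s_t/(1+s_t)$. Thus, for every $O$,
$$M=\sum_{k=1}^r(r+1-k)\,u_k\otimes u_k+\frac{s_t}{1+s_t}\,u\otimes u.\tag{14}$$

We check that these laws belong to $\mathcal P$. The covariance of $V$ has eigenvalues in $[\lambda/L^2,2\lambda]$. Hence (B1) holds if $\Lambda\ge\max(r^\alpha,2^{1+\alpha})$, and
$$\sum_k\gamma_k^{-\rho}\|\theta_k\|^2\le r^2+(L^2/\lambda)^\rho s_t\le r^2+5.$$
Condition (B2) holds with constant 3, and $\mathrm E\|Y\|^4$ depends only on $r$. The operator (14) has rank $r$, and its eigengaps are at least $1/2$ for large $n$.

The $j$th eigenfunction of (14) is a smooth function of the coefficient of $u\otimes u$ near zero. By (6), its derivative at zero is
$$\frac1r\sum_{k\le r,\ k\ne j}\frac{u_k}{k-j},$$
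which is nonzero because $r\ge2$. The two families are therefore separated by $\varrho\ge c\delta$.

*Step 3: reduction to a Gram matrix.* Mix each family over a Haar distributed $O$, common to all $n$ observations. Let $\boldsymbol\eta=(\eta_1,\dots,\eta_n)^\top$. The $n\times p$ matrix with rows $V_i^\top/\sqrt\lambda$ has Gram matrix
$$G_t=\sum_{k=1}^mz_kz_k^\top+\sum_{l=0}^Lx_lz_l'z_l'^\top+\sum_{l=0}^Ly_ly_l^\top,\qquad y_l=v_l(t)\boldsymbol\eta+\sqrt{x_l}\,z_l'',$$
where $z_k,z_l',z_l''$ are independent standard normal vectors in $\mathbb R^n$, independent of $\boldsymbol\eta$. We use this formula for all $t\in[0,1]$.

Two $n\times p$ matrices with the same Gram matrix differ by an orthogonal right factor. By Haar invariance, the conditional law of the sample given $(\boldsymbol\eta,G_t)$ is therefore the same for $t=0$ and $t=1$. It suffices to show that the laws of $(\boldsymbol\eta,G_0)$ and $(\boldsymbol\eta,G_1)$ are close.

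*Step 4: the total variation distance.* Condition on $\boldsymbol\eta$. For a real symmetric matrix $\Theta$, put
$$\Phi_t=\mathrm E\,e^{\mathrm i\operatorname{tr}(\Theta G_t)/2},\qquad R_x=\mathrm i\Theta(I-\mathrm ix\Theta)^{-1}.$$
For $z\sim\mathcal N(0,I_n)$, write $\phi_x=\mathrm Ee^{\mathrm ixz^\top\Theta z/2}$. Diagonalizing $\Theta$ gives, for $b\in\mathbb R^n$,
$$\mathrm Ee^{\mathrm i(b+\sqrt xz)^\top\Theta(b+\sqrt xz)/2}=\phi_x\,e^{b^\top R_xb/2},\qquad
\mathrm E\{(zz^\top-I)e^{\mathrm ixz^\top\Theta z/2}\}=\phi_x\,xR_x.\tag{15}$$
The first identity yields
$$\partial_t\Phi_t=\frac\delta2\,\Phi_t\sum_l\omega_lx_l\,\boldsymbol\eta^\top R_{x_l}\boldsymbol\eta.$$
Iterating the resolvent identity $R_x=R_1+(x-1)R_1R_x$ gives
$$R_x=\sum_{k=0}^{L-1}(x-1)^kR_1^{k+1}+(x-1)^LR_1^LR_x.$$
By (13), only the last term contributes, so
$$\partial_t\Phi_t=\frac\delta2\,\Phi_t\sum_l\omega_l(1-x_l)^L\,\boldsymbol\eta^\top(-R_1)^L(x_lR_{x_l})\boldsymbol\eta.$$

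Let $U_L$ be the statistic of Lemma 1 built from $z_1,\dots,z_m$, with $Q=0$ and $S=I_n$. Define
$$\Psi=\frac\delta2\sum_l\omega_l(1-x_l)^L\,\boldsymbol\eta^\top U_L(z_l'z_l'^\top-I)\boldsymbol\eta.$$
The factors in each product involve distinct independent vectors. Applying the second identity in (15) to each factor shows that
$$\partial_t\Phi_t=\mathrm E\{\Psi\,e^{\mathrm i\operatorname{tr}(\Theta G_t)/2}\}.$$
A finite signed measure is determined by its Fourier transform. Hence, for every Borel set $\mathcal A$,
$$\Pr(G_1\in\mathcal A\mid\boldsymbol\eta)-\Pr(G_0\in\mathcal A\mid\boldsymbol\eta)=\int_0^1\mathrm E\{\Psi\,\mathbf 1(G_t\in\mathcal A)\mid\boldsymbol\eta\}\,dt.$$
The total variation distance between the two mixtures is thus at most $\mathrm E|\Psi|$.

In Lemma 1 we now have $\kappa=3$, $\mathrm EU_L=0$ and $C_0\{3(n+L)/m\}^{1/2}\le1/2$. Moreover, $z_l'$ is independent of $U_L$, and
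$$\mathrm E\{\|(z_l'z_l'^\top-I)\boldsymbol\eta\|^2\mid\boldsymbol\eta\}=(n+1)\|\boldsymbol\eta\|^2.$$
It follows that
$$\mathrm E|\Psi|\le\frac{5\delta}2\,L\,2^{1-L}\sqrt{\frac{6(n+1)}m}\;\mathrm E\|\boldsymbol\eta\|^2\le CnL2^{-L}\le\frac{CL}n\to0.$$
Le Cam's bound gives a risk of at least $c\delta^2$. Together with the bound $c/n$, this completes the proof of Theorem 3. ∎

## References

[1] T.W. Anderson, Estimating linear restrictions on regression coefficients for multivariate normal distributions, Ann. Math. Statist. 22 (1951) 327–351.

[2] P.M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170, 2026.

[3] P.J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: Sharp best order of convergence estimates, Sankhyā Ser. A 50 (1988) 381–393.

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, Oxford, 2013.

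[5] L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu, F. d'Alché-Buc, Vector-valued least-squares regression under output regularity assumptions, arXiv:2211.08958, 2022.

[6] T.T. Cai, M. Yuan, Minimax and adaptive prediction for functional linear regression, J. Amer. Statist. Assoc. 107 (2012) 1201–1216.

[7] W. Chang, A.K. Kuchibhotla, Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470, 2026.

[8] A. Goldenshluger, O. Lepski, Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality, Ann. Statist. 39 (2011) 1608–1632.

[9] A.J. Izenman, Reduced-rank regression for the multivariate linear model, J. Multivariate Anal. 5 (1975) 248–264.

[10] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, Int. Math. Res. Not. (2015) 12991–13008.

[11] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, arXiv:1805.01626, 2018.

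[12] T. Kutta, G. Dierickx, H. Dette, Statistical inference for the slope parameter in functional linear regression, Electron. J. Stat. 16 (2022) 5980–6042.

[13] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[14] H. Lian, Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces, J. Multivariate Anal. 140 (2015) 395–402.

[15] H. Lin, X. Jiang, H. Lian, W. Zhang, Reduced rank modeling for functional regression with functional responses, J. Multivariate Anal. (2019), doi:10.1016/j.jmva.2018.09.004.

[16] L. Liu, R. Mukherjee, W.K. Newey, J.M. Robins, Semiparametric efficient empirical higher order influence function estimators, arXiv:1705.07577, 2017.

[17] N. Liu, C. Li, Y. Gu, L. Liu, Stabilized higher-order influence functions: Statistical theory of a class of bilinear forms, arXiv:2607.04743, 2026.

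[18] J. Lu, Optimal linear functional estimation for proportionally high-dimensional linear models, arXiv:2610.06875, 2026.

[19] R. Luo, X. Qi, Function-on-function linear regression by signal compression, J. Amer. Statist. Assoc. 112 (2017) 690–705.

[20] D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, Z. Li, Optimal rates for vector-valued spectral regularization learning algorithms, arXiv:2405.14778, 2024.

[21] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[22] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[23] X. Sun, P. Du, X. Wang, P. Ma, Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework, J. Amer. Statist. Assoc. 113 (2018) 1601–1611.

[24] N. Verzelen, E. Gassiat, Adaptive estimation of high-dimensional signal-to-noise ratios, Bernoulli 24 (2018) 3683–3710.
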